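# The Optimal Second-Order Constant in Unweighted Spectral Sparsification of Graphs and Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unweighted sparsifier keeps some edges of a graph and leaves their weights unchanged. Let $G$ be a positively weighted graph with $m$ edges whose Laplacian has rank $n$. We prove that $G$ has such a sparsifier $H$ with $\ell$ edges and $\frac1\kappa L_G\preceq L_H\preceq L_G$, where

$$\frac m\kappa\ \ge\ \ell-\big(\sqrt2+o(1)\big)\sqrt{n\ell\left(1-\frac\ell m\right)}\qquad\text{as }\ \frac{\min(\ell,m-\ell)}{n}\to\infty .$$

In this regime the bound improves the theorem of Anderson, Gu and Melgaard, and also the later interlacing bound, which has $2$ in place of $\sqrt2$. More generally, for each fixed $s\ge2$ we obtain the constant $2\sqrt{1-1/s}$ for column selection from real matrices with at most $s$ nonzero entries per column. All of these constants are optimal. No bound on weight ratios or leverage scores is assumed.

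## 1. Introduction

A spectral sparsifier replaces a graph by one with fewer edges and a comparable Laplacian. Most constructions, including that of Batson, Spielman and Srivastava [5], compensate for the missing edges by reweighting those that remain. This is impossible when an edge is a physical link or a single measurement, which can only be kept or dropped.

Avron and Boutsidis [3] studied selection without reweighting. Anderson, Gu and Melgaard [2] then showed that, for $n<\ell<m$, their greedy Unweighted Column Selection (UCS) algorithm finds a subgraph $H$ with $\ell$ edges and $L_H\succeq L_G/\kappa$, where

$$\frac1\kappa=\frac{(\ell-n)^2}{\Big(\sqrt{n(m+\frac{\ell+1}2-n)}+\sqrt{\ell(m-\frac{\ell+1}2)}\Big)^2+(\ell-n)^2}.\tag{1.1}$$

Their argument applies to the columns of any matrix of rank $n$. Later bounds use barrier functions [12], volume sampling [13] and interlacing polynomials [22, 23]. Put

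$$d=\frac{\ell(m-\ell)}{mn},$$

which is within a factor of two of $\min(\ell,m-\ell)/n$. For large $n$ and $d$, the strongest bound we know of, even for graphs, is that of Xie and Xu [22]. It gives $m/\kappa\ge\ell-2n\sqrt d-O(n)$.

We determine the optimal coefficient of $n\sqrt d$ for graphs, and for matrices of every fixed column sparsity. One definition covers both settings.

**Definition 1.1.** Let $A$ be a real matrix of rank $n\geq1$ with columns $a_e$, $e\in E$, where $|E|=m$. It is **$s$-sparse** if every column has at most $s$ nonzero entries. For $x\in[0,1]^E$ and $F\subseteq E$, write

$$L(x)=\sum_{e\in E} x_ea_ea_e^T,\qquad L_F=\sum_{e\in F}a_ea_e^T .$$

We denote by $1/\kappa(F)$ the largest $q$ such that $L_F\succeq qL_E$.

The inequality $L_F\preceq L_E$ always holds. A weighted graph gives a $2$-sparse matrix with columns $a_e=\sqrt{w_e}(\chi_u-\chi_v)$ for $e=(u,v)$. Then $L_E=L_G$, and $L_F$ is the Laplacian of the subgraph $F$ with its original weights.

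Orthonormalizing the rows of $A$ destroys sparsity, but the following property survives.

**Proposition 1.2.** *An $s$-sparse matrix of rank $n$ has at most $sn$ nonzero rows. Hence, for any linear map $\Phi$, there are vectors $g_1,\dots,g_{sn}$ and $s$-element sets $T_e$ such that $v_e=\Phi a_e$ satisfies*

$$v_e\in\operatorname{span}\{g_i:i\in T_e\}\quad\text{for all }e.\tag{1.2}$$

*Proof.* Some $n$ columns span all the others, so their supports cover the nonzero rows. Let the $g_i$ be the images of the corresponding coordinate vectors. Pad this list with zero vectors and the supports with arbitrary indices. ∎

Throughout, $s\ge2$ is fixed, implied constants depend only on $s$, and

$$\gamma_s=2\sqrt{1-1/s}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Section 2 describes the algorithm and states the results, and Section 3 proves its guarantees. Section 4 compares them with earlier bounds. Section 5 shows that $\gamma_s$ is optimal. Sections 6 and 7 discuss related work and open questions.

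## 2. The Balanced Column Selection (BCS) Algorithm

The algorithm rounds a fractional selection $x\in[0,1]^E$ without decreasing $L(x)$. Progress is measured by

$$\nu(x)=\sum_e\sigma(x_e),\qquad \sigma(z)=z(1-z).$$

In each round, let $\Omega$ be the set of fractional coordinates, with the probability distribution $\pi_e=\sigma(x_e)/\nu(x)$. Write $\operatorname{avg}$ for the average under $\pi$. Choose a linear map $\Phi$ into $\mathbb R^{n'}$, where $n'\le n$, that is injective on the span of the fractional columns and for which $v_e=\Phi a_e$ satisfies

$$\operatorname{avg}vv^T=I/n.\tag{2.1}$$

The idea is as follows. We sort the columns into classes in $s$ ways, so that a typical $v_e$ is close to the sum of its $s$ class means. A rounding that preserves the total of $x$ on each class cancels $s$ of the $s^2$ terms in the resulting expansion of $v_ev_e^T$. We pay for the remaining fluctuation by raising $x$ slightly beforehand.

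The constants $c$ and $D_0$ below depend only on $s$ and are fixed in Lemma 3.6.

> **Algorithm: Balanced Column Selection (BCS)**
>
> **Inputs:** an $s$-sparse matrix $A$ and $x\in[0,1]^E$.
> **Output:** $F\subseteq E$ with $L_F\succeq L(x)$.
>
> 1. While $\nu(x)>D_0n$:
>    - (a) Set $\varepsilon=(n/\nu(x))^c$ and $t=\sqrt{n/\nu(x)}$, and normalize as in (2.1).
>    - (b) Compute the set $J$ and the quantities $Z,M_e,\phi_e$ of Lemma 3.3.
>    - (c) Increase each fractional $x_e$ by $\delta_e=(1+10\varepsilon)(1+\varepsilon)^2\,t\,\sigma(x_e)\phi_e$.
>    - (d) Run the walk of Lemma 3.5 on $J$ with the matrices $tZ^{1/2}M_eZ^{1/2}$, preserving $\sum_Jx_e$ and $\sum_Jx_e(v_ev_e^T-M_e)$.
>    - (e) Raise to $1$ the coordinates in $J$ that are still fractional.
> 2. Round the remaining coordinates by Lemma 3.7.

Each randomized subroutine succeeds with probability at least $1/2$ and can be tested and repeated. The expected number of steps is polynomial if an eigendecomposition or the exact solution of a convex program counts as one step. We do not analyze bit complexity.

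Our main result comes from running BCS on a constant vector.

**Theorem 2.1.** *For each $s\ge2$ there are $C,c>0$ with the following property. Let $A$ be $s$-sparse of rank $n$ with $m$ columns, and let $n<\ell<m$. Then some set $F$ of $\ell$ columns satisfies*

$$\frac m{\kappa(F)}\ \ge\ \ell-\gamma_s\,n\sqrt d-Cn(1+d)^{1/2-c}.\tag{2.2}$$

*In particular, (2.2) holds with $\gamma_2=\sqrt2$ for every positively weighted graph.*

It follows from a guarantee for arbitrary starting points.

**Theorem 2.2.** *Let $A$ be $s$-sparse of rank $n$, let $x\in[0,1]^E$, and put $\nu=\nu(x)$. The BCS algorithm returns a set $F$ with $L_F\succeq L(x)$ and*

$$|F|\le\sum_ex_e+\gamma_s\sqrt{n\nu}+O\big(n(1+\nu/n)^{1/2-c}\big).$$

The constant $\gamma_s$ cannot be lowered.

**Theorem 2.3.** *For each $s\ge2$ there are $s$-sparse matrices, with $m/n$ arbitrarily large, such that for every $\ell$ and every set $F$ of $\ell$ columns,*

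$$\frac m{\kappa(F)}\le\ell-\gamma_s\,n\sqrt d+O(n).$$

*For $s=2$ they can be taken to come from simple graphs with unit weights.*

## 3. Correctness and Performance of the BCS Algorithm

Section 3.1 constructs the classes, and Section 3.2 bounds the variance that remains after balancing them. Section 3.3 analyzes the walk. Section 3.4 proves Theorems 2.1 and 2.2.

### 3.1. The Existence of Nearly Independent Classes

For a vector-valued function $f$ on $\Omega$, put $\|f\|_\pi^2=\operatorname{avg}|f|^2$. A *classification* is a collection of disjoint nonempty subsets of $\Omega$, called classes, which need not cover $\Omega$. A function is *adapted* to it if it is constant on each class and zero outside the classes.

**Lemma 3.1.** *Let $0<\eta\le1/2$. Suppose that $v$ satisfies (1.2), that $\operatorname{avg}vv^T\preceq I/n$, and that $|v_e|\le1/\eta$ for all $e$. There are classifications $\mathcal P_1,\dots,\mathcal P_s$ with at most $n\eta^{-O(1)}$ classes, and functions $f_i$ adapted to $\mathcal P_i$, such that $\|v-\sum_if_i\|_\pi=O(\eta)$ and*

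$$\pi(U\cap U')\le\eta^2n\,\pi(U)\pi(U')\qquad(U\in\mathcal P_i,\ U'\in\mathcal P_j,\ i\ne j).\tag{3.1}$$

*Proof.* We proceed in stages $j=s,s-1,\dots,1$. Stage $j$ receives a set $\Omega_j$ of indices. For each $e\in\Omega_j$, the set $T_e$ is partitioned into an ordered list of $j$ blocks. A *node* is a pair consisting of a position and a block, so $e$ uses $j$ nodes. For a node $a$, let $X_a$ be the span of the $g_i$ in its block. Then $\dim X_a\le s$.

At most $Bn$ nodes will be in use, where $1\le B\le\eta^{-O(1)}$. Initially $\Omega_s=\Omega$, the blocks are singletons, and $B=s^2$. In each stage set

$$\rho=\frac{\eta^2}B,\quad K=\lceil\eta^{-4}\rho^{-s}\rceil,\quad B'=B\Big(\frac{3s}{\eta^2}\Big)^s,\quad\tau=\frac{\eta^4}{B'},\quad\theta=\min\Big\{\frac{\eta^4}{BK^2},\,\eta^2\tau^2\Big\}.$$

*Step 1: merging.* Call a pair of distinct nodes *heavy* if the indices in $\Omega_j$ using both have mass greater than $\theta/n$. There are at most $s^2n/\theta$ heavy pairs. Pass each index that uses a heavy pair to $\Omega_{j-1}$, merging the two blocks of one such pair. Nothing is passed on when $j=1$.

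The next stage uses at most $s(B+s^2/\theta)n$ nodes. As there are only $s$ stages, the bound $B\le\eta^{-O(1)}$ persists.

Let $\Omega'$ be the set of indices not passed on. For $e\in\Omega'$, fix a decomposition $v_e=\sum_au_{e,a}$ over the nodes of $e$, with $u_{e,a}\in X_a$.

*Step 2: removing cancellation.* The pieces $u_{e,a}$ may be arbitrarily long. Mark each node independently with probability $\rho$. Let $Q$ be the orthogonal projection whose kernel is the sum of the marked spaces $X_a$. Then

$$\mathbb E\|v-Qv\|_\pi^2\le\frac{\mathbb E\operatorname{rank}(I-Q)}n\le s\rho B=s\eta^2 .$$

Call $e\in\Omega'$ *long* if $|Qu_{e,a}|>s/\eta$ for some $a$. We bound the mass of the long indices by a sampling argument in the style of Clarkson [7].

Fix a node $a$ whose users in $\Omega'$ have mass $p_a>0$. Independently of the marks, draw $e_1,\dots,e_K$ independently from $\pi$ conditioned on these users, and put $u_i=u_{e_i,a}$. No user has a heavy pair. So the probability that two draws share a node other than $a$ is at most $K^2s\theta/(np_a)$. Fix draws for which this does not happen.

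Let $\mathcal I$ be the set of $i$ such that all nodes of $e_i$ other than $a$ are marked. The events $\{i\in\mathcal I\}$ are independent and have probability $\rho^{j-1}$. For $i\in\mathcal I$ we have $|Qu_i|=|Qv_{e_i}|\le1/\eta$.

Let $\mathcal O_i$ be the event that $u_i$ is not a combination, with coefficients in $[-1,1]$, of at most $s$ vectors $u_{i'}$ with $i'\in\mathcal I\setminus\{i\}$. Among the vectors indexed by $\mathcal I$, choose a basis of their span of maximal volume. By Cramer's rule, $\mathcal O_i$ fails for every $i\in\mathcal I$ outside this basis. Since $\mathcal O_i$ is independent of $\{i\in\mathcal I\}$,

$$\rho^{j-1}\sum_{i=1}^K\mathbb P(\mathcal O_i)\le s.$$

Whenever $\mathcal O_i$ fails, $|Qu_i|\le s/\eta$. Average over $i$ and over the draws, and use $\sum_ap_a\le s$. The expected mass of the long indices is then at most

$$\sum_ap_a\Big(\frac s{K\rho^s}+\frac{K^2s\theta}{np_a}\Big)\le(s^2+s)\eta^4 .$$

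By Markov's inequality we can fix marks for which $\|v-Qv\|_\pi=O(\eta)$ and the long indices have mass $O(\eta^4)$. Discard the long indices.

*Step 3: forming classes.* In each space $QX_a$, take an $\eta$-net of the ball of radius $s/\eta$ with at most $(3s/\eta^2)^s$ points. Assign each remaining $Qu_{e,a}$ to a nearest net point. The indices with a given node and net point form a class. If the node has position $i$, put this class in $\mathcal P_i$ and let $f_i$ equal the net point on it. The stage creates at most $B'n$ classes.

While some nonempty class has mass less than $\tau/n$, discard its indices from all classes. This loses mass at most $B'\tau=\eta^4$. If two surviving classes in different positions intersect, their nodes do not form a heavy pair. Hence

$$\pi(U\cap U')\le\theta/n\le\eta^2\tau^2/n\le\eta^2n\,\pi(U)\pi(U').$$

Classes from different stages are disjoint, so (3.1) holds.

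Set $f_i=0$ outside the classes of $\mathcal P_i$. A surviving index has $|Qv_e-\sum_if_i(e)|\le s\eta$. The discarded indices have mass $O(\eta^4)$ and satisfy $|v_e|^2\le\eta^{-2}$. Each stage therefore contributes $O(\eta^2)$ to $\|v-\sum_i f_i\|_\pi^2$. ∎

Next we replace the $f_i$ by class means. Let $P_i$ be the orthogonal projection of $L^2(\pi)$ onto the functions adapted to $\mathcal P_i$. It averages over each class, and we apply it coordinatewise to vectors.

**Lemma 3.2.** *In the setting of Lemma 3.1, put $y_i=P_iv$ and $r=v-\sum_iy_i$. Then $\|r\|_\pi=O(\eta)$. Moreover, for every symmetric $Z$ and all $i\ne j$,*

$$\operatorname{avg}(y_i^TZy_j)^2\le\eta^2\|Z\|^2 .$$

*Proof.* By (3.1), for $i\ne j$,

$$\operatorname{tr}P_iP_j=\sum_{U\in\mathcal P_i,\ U'\in\mathcal P_j}\frac{\pi(U\cap U')^2}{\pi(U)\pi(U')}\le\eta^2n .$$

Let $P$ be the orthogonal projection onto the sum of the ranges of the $P_i$. Since $PP_i=P_i$ and $\operatorname{tr}P\le\sum_i\operatorname{tr}P_i$,

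$$\Big\|P-\sum_iP_i\Big\|_F^2=\operatorname{tr}P-\sum_i\operatorname{tr}P_i+\sum_{i\ne j}\operatorname{tr}P_iP_j\le s^2\eta^2n .$$

The coordinate functions of $v$ have Gram matrix at most $I/n$. So $\|Tv\|_\pi^2\le\|T\|_F^2/n$ for every operator $T$ on $L^2(\pi)$, and thus $\|Pv-\sum_i y_i\|_\pi\le s\eta$. Also $\|v-Pv\|_\pi\le\|v-\sum_i f_i\|_\pi=O(\eta)$. This proves the first claim.

For the second, (3.1) and $\operatorname{avg}y_iy_i^T\preceq I/n$ give

$$\operatorname{avg}(y_i^TZy_j)^2\le\eta^2n\operatorname{tr}\big[Z(\operatorname{avg}y_jy_j^T)Z(\operatorname{avg}y_iy_i^T)\big]\le\frac{\eta^2\|Z\|_F^2}n\le\eta^2\|Z\|^2.\qquad∎$$

### 3.2. Upper Bound on the Variance

The constant $\gamma_s$ arises in the next lemma. The left side of (iv) has the form of Lehner's formula for the norm of a free sum [16]. Our choice of $Z$ is a regularized version of Lewis's change of density [17].

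**Lemma 3.3.** *Let $0<\varepsilon\le1/10$, and let $v$ satisfy (1.2) and (2.1). There are a set $J\subseteq\Omega$, a matrix $Z\succ0$, symmetric matrices $M_e$ of rank at most $s+1$, and numbers $\phi_e\ge0$ such that:*

- *(i) $\pi(\Omega\setminus J)=O(\varepsilon^2)$;*
- *(ii) the matrices $v_ev_e^T-M_e$, $e\in J$, span a space of dimension at most $n\varepsilon^{-O(1)}$;*
- *(iii) $\phi_e$ and $\|Z^{1/2}M_eZ^{1/2}\|_F$ are $O(\varepsilon^{-3})$, and $\operatorname{avg}\phi\le\gamma_s+O(\varepsilon)$;*
- *(iv) $\frac1nZ^{-1}+\sum_{e\in J}\pi_eM_eZM_e\preceq(1+\varepsilon)\operatorname{avg}(\phi\,vv^T)$.*

*Proof.* Let $\bar v_e=v_e$ if $|v_e|\le1/\varepsilon$, and $\bar v_e=0$ otherwise. Apply Lemmas 3.1 and 3.2 to $\bar v$ with $\eta=\varepsilon^3$. This gives $\bar v=\sum_iy_i+r$ with $|y_i|\le1/\varepsilon$.

Put $\mu=(s-2)/\sqrt{s(s-1)}$. Let $Z\succ0$ maximize

$$\frac1n\log\det Z-\frac12\operatorname{avg}\sum_i(y_i^TZy_i)^2-\frac{\mu+\varepsilon}n\operatorname{tr}Z .$$

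A maximizer exists because this function tends to $-\infty$ at infinity and at singular matrices. With $\alpha_i=y_i^TZy_i$, stationarity reads

$$\frac1nZ^{-1}=\operatorname{avg}\sum_i\alpha_iy_iy_i^T+\frac{\mu+\varepsilon}nI .\tag{3.2}$$

In particular $\|Z\|\le1/\varepsilon$. Suppressing the index $e$, define

$$M=\bar v\bar v^T-\sum_iy_iy_i^T,\qquad\phi=\sum_i\alpha_i+\mu+(s+2)\varepsilon .$$

Let $J$ be the set of indices at which

$$|v|\le1/\varepsilon,\qquad r^TZr\le\varepsilon^2,\qquad|y_i^TZy_j|\le\varepsilon/s\quad(i\ne j).$$

We have $\operatorname{avg}|v|^2\le1$, $\operatorname{avg}r^TZr=O(\varepsilon^5)$ and $\operatorname{avg}(y_i^TZy_j)^2\le\varepsilon^4$. Markov's inequality gives (i). Part (ii) holds because $y_iy_i^T$ is adapted to $\mathcal P_i$. The pointwise bounds in (iii) follow from $|\bar v|,|y_i|,\|Z\|\le1/\varepsilon$.

To bound $\operatorname{avg}\phi$, let $\bar\alpha=\operatorname{avg}\sum_i\alpha_i$. As the $y_i$ are class means,

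$$\bar\alpha=\operatorname{avg}\bar v^TZ(\bar v-r)\le\frac{\operatorname{tr}Z}n+O(\varepsilon^2).$$

Multiplying (3.2) by $Z$ and taking traces gives

$$1\ge\operatorname{avg}\sum_i\alpha_i^2+\mu\frac{\operatorname{tr}Z}n\ge\frac{\bar\alpha^2}s+\mu\bar\alpha-O(\varepsilon^2).$$

The function $z^2/s+\mu z$ is increasing and convex for $z\geq0$, and equals $1$ at $z=\sqrt{s/(s-1)}$. Hence $\bar\alpha\le\sqrt{s/(s-1)}+O(\varepsilon^2)$. Since $\sqrt{s/(s-1)}+\mu=\gamma_s$, part (iii) follows.

For (iv), write $M=\sum_iy_i(\bar v-y_i)^T+r\bar v^T$. On $J$, all scalars $b_0,\dots,b_s$ satisfy

$$\Big|Z^{1/2}\Big(\sum_{i=1}^sb_iy_i+b_0r\Big)\Big|^2\le(1+\varepsilon)\sum_{i=1}^s(\alpha_i+\varepsilon)b_i^2+\Big(1+\frac1\varepsilon\Big)\varepsilon^2b_0^2 .$$

Therefore, on $J$,

$$\frac{MZM}{1+\varepsilon}\preceq\sum_i(\alpha_i+\varepsilon)(\bar v-y_i)(\bar v-y_i)^T+\varepsilon\bar v\bar v^T .$$

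The right side is positive semidefinite on all of $\Omega$. On each class of $\mathcal P_i$, the number $\alpha_i$ is constant and $y_i$ is the mean of $\bar v$. Outside these classes $y_i=0$. So

$$\operatorname{avg}\big[(\alpha_i+\varepsilon)(\bar v-y_i)(\bar v-y_i)^T\big]=\operatorname{avg}\big[(\alpha_i+\varepsilon)(\bar v\bar v^T-y_iy_i^T)\big].$$

Using $\bar v\bar v^T\preceq vv^T$, we conclude that

$$\frac1{1+\varepsilon}\sum_{e\in J}\pi_eM_eZM_e\preceq\operatorname{avg}\Big[\Big(\sum_i\alpha_i+(s+1)\varepsilon\Big)vv^T\Big]-\operatorname{avg}\sum_i\alpha_iy_iy_i^T .$$

Adding (3.2) and using (2.1) proves (iv). ∎

### 3.3. The Rounding Walk

The steps of the walk must obey linear constraints while their coordinates stay almost uncorrelated. The following device comes from Bansal and Garg [4]. We include a proof.

**Lemma 3.4.** *If a subspace of $\mathbb R^N$ has dimension greater than $N/(1+\varepsilon)$, then it contains the range of a matrix $\Sigma\succeq0$ of trace one with $\Sigma\preceq(1+\varepsilon)\operatorname{diag}\Sigma$.*

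*Proof.* Otherwise, separation gives $Y\succeq0$ with $\langle Y,\Sigma-(1+\varepsilon)\operatorname{diag}\Sigma\rangle>0$ for all trace-one $\Sigma\succeq0$ with range in the subspace. By compactness we may perturb $Y$ so that $Y\succ0$. Put $D=\operatorname{diag}Y$. Then $h^TYh>(1+\varepsilon)h^TDh$ for every nonzero $h$ in the subspace. So the positive definite matrix $D^{-1/2}YD^{-1/2}$ has more than $N/(1+\varepsilon)$ eigenvalues above $1+\varepsilon$. Its trace is $N$, a contradiction. ∎

**Lemma 3.5.** *Let $0<\varepsilon\le1/10$. Let $K_e$, $e\in J$, be symmetric $n'\times n'$ matrices of rank at most $s+1$ with $\|K_e\|\le\varepsilon$. Let $x^0\in[0,1]^J$, and let $\mathcal S\subseteq\mathbb R^J$ be a subspace of codimension $k$. There is $x\in[0,1]^J$ with $x-x^0\in\mathcal S$ such that*

$$\sum_e(x_e-x_e^0)K_e\succeq-(1+10\varepsilon)\Big(I+\sum_e\sigma(x_e^0)K_e^2\Big),\tag{3.3}$$

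*and the number of fractional coordinates of $x$ is*

$$O\Big(\frac{k+1}\varepsilon+\varepsilon^{-3}\sum_e\sigma(x_e^0)\|K_e\|_F^2\Big).\tag{3.4}$$

*Proof.* Put $\lambda=1+10\varepsilon\le2$ and

$$X(x)=I+\sum_e(x_e-x_e^0)K_e+\lambda\sum_e\big(\sigma(x_e^0)-\sigma(x_e)\big)K_e^2 .$$

With $\tilde K_e=K_e-\lambda(1-2x_e)K_e^2$ and $\Delta=\sum_eh_e\tilde K_e$, we have exactly

$$X(x+h)-X(x)=\Delta+\lambda\sum_eh_e^2K_e^2 .\tag{3.5}$$

The range of $\tilde K_e$ lies in that of $K_e$, and $\tilde K_e^2\preceq(1+2\varepsilon)^2K_e^2$.

*The walk.* We move a pair $(x,W)$, starting from $(x^0,I)$, by

$$x\leftarrow x+h,\qquad W\leftarrow W-W\Delta W .$$

Let the columns of $Q_e$ be an orthonormal basis of the range of $K_e$, and put $\Gamma_e=Q_e^T(W-I)Q_e$. An index is *active* until the first time that $x_e\in\{0,1\}$ or $\|\Gamma_e\|_F>\varepsilon$. From that time on we freeze both $x_e$ and the recorded value of $\Gamma_e$. The walk stops when the number $N$ of active indices is at most $4(k+1)/\varepsilon$.

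Before a step, consider the linear map

$$\mathcal T(Y)=\big(Q_e^TW^{1/2}YW^{1/2}Q_e\big)_{e\text{ active}} .$$

Its squared singular values sum to $\sum_{e\text{ active}}(\operatorname{tr}Q_e^TWQ_e)^2=O(N)$. We require $h$ to be supported on the active indices and to satisfy three conditions:

- $h\in\mathcal S$;
- $\operatorname{tr}(W\Delta W)=0$;
- $Y=W^{1/2}\Delta W^{1/2}$ is orthogonal to the top $\lfloor\varepsilon N/4\rfloor$ right singular vectors of $\mathcal T$ (to all of them, if there are fewer).

The last condition ensures that

$$\sum_{e\text{ active}}\|Q_e^TW\Delta WQ_e\|_F^2\le O(1/\varepsilon)\,\|Y\|_F^2 .\tag{3.6}$$

These are fewer than $\varepsilon N/2$ linear constraints on $\mathbb R^N$, so Lemma 3.4 applies. Write its matrix as $\Sigma=\sum_j\beta_j\xi_j\xi_j^T$, with $\beta_j>0$ and unit vectors $\xi_j$ satisfying the constraints.

Fix a small $\zeta>0$ for the whole walk. Let $\zeta_j$ be the largest number in $(0,\zeta]$ for which both points $x\pm\zeta_j\xi_j$ lie in the cube. Choose $j$ with probability proportional to $\beta_j/\zeta_j^2$, and take $h=\pm\zeta_j\xi_j$ with a uniform sign.

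Write $\mathbb E'$ for expectation given the past. Then $\mathbb E'h=0$, and $\mathbb E'hh^T$ is a multiple of $\Sigma$. Thus for any Euclidean vectors $z_e$ determined by the past,

$$\mathbb E'\Big|\sum_eh_ez_e\Big|^2\le(1+\varepsilon)\sum_e(\mathbb E'h_e^2)|z_e|^2 .\tag{3.7}$$

In each step, $\sigma(x_e)$ decreases in conditional mean by $\mathbb E'h_e^2$. Therefore

$$\mathbb E\sum_{\text{steps}}h_e^2\le\sigma(x_e^0).\tag{3.8}$$

A step shorter than $\zeta$ makes a coordinate integral with probability at least $1/2$. The expected number of steps is thus at most $|J|/\zeta^2+2|J|$.

*The matrix $W$ stays positive definite.* Its trace is always $n'$, so inductively $\|W\|\le n'$. If $\zeta$ is a small enough inverse polynomial in $|J|$ and $n'$, then $\|Y\|\le1/2$. The new matrix $W^{1/2}(I-Y)W^{1/2}$ is then positive definite. Its inverse is

$$W^{-1}+\Delta+\Delta W\Delta+R,\qquad R=\Delta W^{1/2}Y(I-Y)^{-1}W^{1/2}\Delta .\tag{3.9}$$

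*Proof of (3.3).* The matrix $X-W^{-1}$ starts at $0$. By (3.5) and (3.9), each step changes it by $D-R$, where

$$D=\lambda\sum_eh_e^2K_e^2-\Delta W\Delta .$$

For active $e$ we have $\tilde K_eW\tilde K_e\preceq(1+\varepsilon)\tilde K_e^2$. Applying (3.7) to $z_e=W^{1/2}\tilde K_eu$ for each vector $u$ gives

$$\mathbb E'\Delta W\Delta\preceq(1+\varepsilon)^2(1+2\varepsilon)^2\sum_e(\mathbb E'h_e^2)K_e^2\preceq\lambda\sum_e(\mathbb E'h_e^2)K_e^2 .$$

So $\mathbb E'D\succeq0$.

For some polynomial $p$ in $|J|$ and $n'$, we have $\|D\|_F\le p|h|^2$ and $\|R\|\le p|h|^3$. Orthogonality of martingale differences and (3.8) give

$$\mathbb E\Big\|\sum_{\text{steps}}(D-\mathbb E'D)\Big\|_F^2\le p^2\zeta^2|J|,\qquad\mathbb E\sum_{\text{steps}}\|R\|\le p\zeta|J| .$$

Take $\zeta$ to be a sufficiently small inverse polynomial in $|J|$, $n'$ and $1/\varepsilon$. With probability at least $3/4$, the final state then satisfies $X\succeq W^{-1}-\varepsilon I\succeq-\varepsilon I$. This implies (3.3).

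*Proof of (3.4).* Each $\Gamma_e$ is a bounded martingale starting at $0$. For active $e$ we have $\|W^{1/2}\tilde K_eW^{1/2}\|_F\le2\|K_e\|_F$. By (3.6), (3.7) and (3.8), the final values satisfy

$$\mathbb E\sum_e\|\Gamma_e\|_F^2\le O(1/\varepsilon)\sum_e\sigma(x_e^0)\|K_e\|_F^2 .$$

A coordinate that ends fractional is either still active or has $\|\Gamma_e\|_F>\varepsilon$. By Markov's inequality, (3.4) holds with probability at least $3/4$. Both conclusions therefore hold with probability at least $1/2$. ∎

### 3.4. Correctness of the Balanced Column Selection Algorithm

We first analyze one round.

**Lemma 3.6.** *There are $c\in(0,1/10]$ and $D_0$, depending only on $s$, with the following property. If $\nu=\nu(x)>D_0n$ and $\varepsilon=(n/\nu)^c$, then one round of BCS produces $x'\in[0,1]^E$ with*

$$L(x')\succeq L(x),\qquad\sum_e(x'_e-x_e)\le(\gamma_s+O(\varepsilon))\sqrt{n\nu},\qquad\nu(x')\le O(\varepsilon^2)\nu\le\nu/4 .$$

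*Proof.* Write $c=1/(2b)$, with $b\ge5$ to be chosen, so that $t=\sqrt{n/\nu}=\varepsilon^b$. Once $b$ is fixed, a large $D_0$ makes $\varepsilon$ as small as needed.

By Lemma 3.3(iii), $\delta_e\le\varepsilon\sigma(x_e)$. Hence $x^0=x+\delta$ lies in the cube, and $\sigma(x_e^0)\le(1+\varepsilon)\sigma(x_e)$. Also

$$\sum_e\delta_e\le(\gamma_s+O(\varepsilon))\,t\nu=(\gamma_s+O(\varepsilon))\sqrt{n\nu}.$$

The matrices $K_e=tZ^{1/2}M_eZ^{1/2}$ have norm $O(\varepsilon^2)\le\varepsilon$. Apply Lemma 3.5 on $J$ with

$$\mathcal S=\Big\{h:\ \sum_Jh_e=0,\ \ \sum_Jh_e(v_ev_e^T-M_e)=0\Big\},$$

and let $h\in\mathcal S$ be the total displacement. Conjugate (3.3) by $(tZ)^{-1/2}$ and use $1/t=t\nu/n$. Lemma 3.3(iv) then gives

$$\sum_Jh_ev_ev_e^T=\sum_Jh_eM_e\succeq-(1+10\varepsilon)(1+\varepsilon)\,t\nu\Big(\frac{Z^{-1}}n+\sum_J\pi_eM_eZM_e\Big)\succeq-\sum_\Omega\delta_ev_ev_e^T .$$

Since $\Phi$ is injective on the span of the fractional columns, $L(x^0+h)\succeq L(x)$. Step (e) preserves this inequality.

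By Lemma 3.3(ii) and (iii), the number (3.4) of coordinates raised in step (e) is at most

$$n\varepsilon^{-O(1)}+O(\varepsilon^{-9}t^2\nu)\le n\varepsilon^{-b_0}.$$

Here $b_0$ depends only on $s$, and not on $b$, because $t^2\nu=n$. Take $b=\max(5,b_0+1)$. Step (e) then costs at most $\varepsilon n/t=\varepsilon\sqrt{n\nu}$.

Only coordinates in $\Omega\setminus J$ can remain fractional, so Lemma 3.3(i) gives the bound on $\nu(x')$. ∎

For the last step we use the rounding theorem of Allen-Zhu, Li, Singh and Wang [1, Theorem 2.1 and equation (2.2)], with accuracy parameter $1/6$. It states that if $A$ has rank at most $n$, $z\in[0,1]^E$, and $k\ge\max(180n,\sum_e z_e)$ is an integer, then one can find in polynomial time a set $F$ with $|F|\le k$ and $L_F\succeq\frac12L(z)$. (For $k\ge m$ this is trivial.)

**Lemma 3.7.** *For every $x\in[0,1]^E$ there is $F$ with $L_F\succeq L(x)$ and $|F|\le\sum_e x_e+O(n+\nu(x))$.*

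*Proof.* Raise every $x_e>1/2$ to $1$, at total cost at most $2\nu(x)$. On the other coordinates, apply the quoted theorem to $z=2x$, whose sum there is at most $4\nu(x)$. ∎

*Proof of Theorem 2.2.* Lemmas 3.6 and 3.7 give $L_F\succeq L(x)$. Suppose that at least one round is run, and let $\varepsilon=(n/\nu)^c$ be the parameter of the first. That round increases the coordinate sum by at most $(\gamma_s+O(\varepsilon))\sqrt{n\nu}$.

After it, $\nu(x)$ is $O(\varepsilon^2\nu)$, and it falls by a factor of at least four in every later round. The later rounds therefore cost $O(\varepsilon\sqrt{n\nu})$ in total. Step 2 costs $O(n)$ in all cases. Since $\varepsilon\sqrt{n\nu}=n(\nu/n)^{1/2-c}$, the bound follows. ∎

*Proof of Theorem 2.1.* Let $C_1\ge1$ be the implied constant in Theorem 2.2. Choose $C$ so that $C\ge C_1+(2+C_1)\sqrt{C+2}$. Put

$$\beta=\gamma_s\sqrt d+C(1+d)^{1/2-c},\qquad q=\frac{\ell-\beta n}m .$$

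If $q\le0$ there is nothing to prove. Otherwise apply Theorem 2.2 with $x_e=q$ for all $e$. As $\sigma$ is $1$-Lipschitz on $[0,1]$, we have $\nu(x)/n\le d+\beta$. Subadditivity of fractional powers and $\beta\ge1$ give

$$\frac{|F|-qm}n\le\gamma_s\sqrt d+C_1(1+d)^{1/2-c}+(2+C_1)\sqrt\beta\le\beta .$$

The last step uses $\sqrt\beta\le\sqrt{C+2}\,(1+d)^{1/4}$ and $c\le1/4$. Thus $|F|\le\ell$ and $L_F\succeq qL_E$. Add arbitrary columns until $|F|=\ell$. ∎

## 4. Performance Comparison of BCS and Other Algorithms

### 4.1. Comparison with UCS and Twice-Ramanujan Sparsifiers

When $\ell/n$ is large, the denominator in (1.1) is at least $m(\sqrt\ell+\sqrt n)^2$. The value of $m/\kappa$ guaranteed by UCS is then at most

$$(\sqrt\ell-\sqrt n)^2\le\ell-2n\sqrt d+n .$$

So (2.2) is strictly stronger once $d$ exceeds a constant depending on $s$. If $\ell/m\to p\in(0,1)$ and $n/m\to0$, even the leading terms differ: (1.1) tends to $p/(1+p/2)$, while the bound on $1/\kappa$ from (2.2) tends to $p$.

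The value $\sqrt2$ has a familiar meaning. Take $G$ complete and ask for average degree $k$, where $1\ll k\ll n$. Theorem 2.1 gives algebraic connectivity at least $k-(2+o(1))\sqrt k$, which is the Ramanujan value. The bound (1.1) gives at most $k-(2-o(1))\sqrt{2k}$, which shows the same factor of two as in [5]. Theorem 2.1 removes this factor for unweighted selection from every graph. A theorem about reweighted sparsifiers does not by itself give such a bound, since it does not control the new weights.

### 4.2. Comparison with Later Column Selection Bounds

Applied to a matrix with orthonormal rows and the same row space as $A$, the theorem of Xie and Xu [22] gives

$$\frac m\kappa\ge\frac1m\Big(\sqrt{(\ell+1)(m-n)}-\sqrt{n(m-\ell-1)}\Big)^2=\ell-2n\sqrt d+O(n).$$

For each fixed $s$, Theorem 2.1 improves this by $(2-\gamma_s-o(1))n\sqrt d$ as $d\to\infty$. By Theorem 2.3, no further gain of that order is possible.

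The closest predecessors of Theorem 2.2 are the one-sided rounding theorems of [1] and of Lau and Zhou [15]. They apply to arbitrary vectors. For $k=\sum_e x_e$, the latter gives an excess of $O(\sqrt{nk}+n)$ columns. For sparse columns, Theorem 2.2 has $\nu(x)\le k$ in place of $k$, with the optimal leading constant.

## 5. An Extremal Example: Large Girth

We now prove Theorem 2.3. It is a bound of Alon–Boppana type [19]; see [6] for reweighted sparsifiers of the complete graph. Here the selected subgraph may be irregular and may contain any fraction of the edges.

Fix $g\ge2$ and put $R=\lceil\sqrt g\,\rceil$. Finite bipartite graphs with degrees $g$ and $s$ on the two sides exist with arbitrarily large girth [9]. Take one of girth greater than $4R+2$ as the nonzero pattern of a matrix $A$ with $N$ rows and $m=Ng/s$ columns. Let the nonzero entries be $\pm1$, with opposite signs in each column when $s=2$. By Proposition 1.2, $n\le N\le sn$, so $m/n\ge g/s$. We identify each column with its support.

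*Proof of Theorem 2.3.* Let $|F|=\ell$, and put

$$q=1/\kappa(F),\qquad c_e=\mathbf 1_F(e)-q,\qquad\Lambda=\ell-qm,\qquad S=g\,\sigma(q).$$

The matrix $K=\sum_ec_ea_ea_e^T$ is positive semidefinite. Its diagonal entries $t_u=\sum_{e\ni u}c_e$ are nonnegative and have mean $\bar t=s\Lambda/N$. From $c_e^2=\sigma(q)+(1-2q)c_e$ we get

$$S_u:=\sum_{e\ni u}c_e^2\ge S-t_u .$$

We claim that

$$\bar t\ge2\sqrt{(s-1)S}-O(1).\tag{5.1}$$

We may assume $S\ge1$. Call two rows adjacent if they share a column. By the girth assumption, the rows within distance $R$ of any root form a rooted tree in which every nonzero off-diagonal entry of $K$ joins a parent to a child, or joins two siblings in the same column. The sibling entries form a matrix of norm at most $s-2$. Deleting them and adding $sI$ therefore leaves a positive definite matrix supported on the tree.

For $u\in e$, set $G_0(u,e)=0$. For $0\le j<R$, define

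$$H_j(u,e)=c_e^2\sum_{u'\in e\setminus\{u\}}G_j(u',e),\qquad\frac1{G_{j+1}(u,e)}=t_u+s-\sum_{f\ni u,\ f\ne e}H_j(u,f).$$

The last expression is the Schur complement at $u$ of the tree matrix rooted at $u$, cut at depth $j$, with the branches through $e$ removed. It is therefore positive. Keeping all branches shows likewise that $t_u+s>\sum_{f\ni u}H_j(u,f)$.

The weights $\omega_{u,e}=c_e^2/\max(S_u,S)$ are each at most $1/S$, and their sum over $e\ni u$ is at most $1$. Average the identities for $G_{j+1}(u,e)$ with these weights, giving the remaining weight to the last inequality. This yields

$$t_u+s\ge\sum_{e\ni u}\frac{\omega_{u,e}}{G_{j+1}(u,e)}+\Big(1-\frac1S\Big)\sum_{e\ni u}H_j(u,e).$$

When we sum over $u$, each $G_j(u,e)$ appears $s-1$ times. Hence

$$N(\bar t+s)\ge\sum_u\sum_{e\ni u}c_e^2\left[\frac1{\max(S_u,S)\,G_{j+1}(u,e)}+(s-1)\Big(1-\frac1S\Big)G_j(u,e)\right].$$

Average over $0\le j<R$. For $1\le j<R$, pair the terms in $G_j$ and $1/G_j$ and apply the arithmetic–geometric mean inequality. Since $S_u/\sqrt{\max(S_u,S)}\ge(S-t_u)/\sqrt S$, we obtain

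$$\bar t+s\ge2\Big(1-\frac1R\Big)\sqrt{(s-1)\Big(1-\frac1S\Big)}\,\Big(\sqrt S-\frac{\bar t}{\sqrt S}\Big).$$

If $\bar t\ge2\sqrt{(s-1)S}$, then (5.1) is immediate. Otherwise $\bar t/\sqrt S=O(1)$, and (5.1) follows because $R\ge\sqrt S$.

Substituting $\bar t=s\Lambda/N$ and $g=sm/N$ into (5.1) gives

$$\Lambda+O(n)\ge\gamma_s\sqrt{n\,m\sigma(q)}.$$

Finally, $m\sigma(q)\ge nd-\Lambda$. Squaring and absorbing the term $\gamma_s^2n\Lambda$ gives $(\Lambda+O(n))^2\ge\gamma_s^2n^2d$. Therefore $qm=\ell-\Lambda\le\ell-\gamma_sn\sqrt d+O(n)$. ∎

## 6. Relationship to the Kadison–Singer Problem

The theorem of Marcus, Spielman and Srivastava [18] gives unweighted sparsifiers with two-sided control around a multiple of $L_G$, provided all leverage scores are small. Polynomial-time versions with larger constants are due to Ezeunala and Jiang [8], Kathuria [11], and Jadbabaie, Saberi and Sra [10]. Theorem 2.1 needs no assumption on leverage scores, but its upper bound is only $L_F\preceq L_E$.

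The walk in Lemma 3.5 belongs to the same family as these algorithms, and [11] already uses Lehner's formula. The discrepancy approach to sparsification is due to Reis and Rothvoss [21], and was developed with linear constraints in [14]. Balancing degrees inside suitable clusters is used to control matrix variance in Eulerian sparsification [20].

Two further ingredients give the exact constant here. Lemma 3.1 finds classes for any sparse matrix, however ill-conditioned. Condition (3.6) keeps $W$ close to the identity on the ranges of almost all the $K_e$, so the walk loses only a factor $1+O(\varepsilon)$.

## 7. Conclusion

For fixed $s$ and $d\to\infty$, the optimal guarantee for unweighted selection from $s$-sparse matrices is

$$\frac m\kappa=\ell-\Big(2\sqrt{1-1/s}+o(1)\Big)\sqrt{n\ell(1-\ell/m)} .$$

For graphs the constant is $\sqrt2$.

The exponent $c$ in our proof is small, so the improvement begins only at large $d$. We claim none for bounded $d$ or for dense matrices. BCS is also randomized and much slower than UCS. We do not know whether the error term in (2.2) can be reduced to $O(n)$, or whether a greedy algorithm attains $\gamma_s$.
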